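# Strong Convergence of Planar Stochastic Approximation in the Presence of Phase Polygons

Claude

*Autonomous unpublished manuscript*

## Summary

We prove that a planar Robbins–Monro procedure confined to the interior of a compact set converges with probability 1 to a stable root, provided all trajectories of the associated differential equation that stay in this set converge. The regression function is assumed to be $C^3$, with finitely many roots, each linearly stable or linearly unstable. The steps are of order $n^{-\alpha}$, $1/2<\alpha\le1$. The noise is a nondegenerate martingale difference with bounded fourth moments, and the bias is square summable. Homoclinic loops and heteroclinic polygons are allowed, however weakly they repel.

A theorem of this kind was stated by Kaniovski in 1995 for every dimension and without nondegeneracy of the noise. We show that it is false in that generality. It fails in the plane for degenerate noise, and in every dimension $m\ge3$ even for nondegenerate noise and hyperbolic roots.

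**Key words:** stochastic approximation, several roots, strong convergence, phase polygon, non-attainability, Bendixson theorem.

## 1 Motivation and statement of the problem

Consider the search for a root of a function $g:\mathbf R^m\to\mathbf R^m$ by the procedure

$$X_{n+1}=X_n+\gamma_n\Xi_n,\qquad \Xi_n=g(X_n)+W_n+Z_n. \tag{1}$$

Here $(\mathcal F_n)$ is a filtration, $X_n$ and the bias $W_n$ are $\mathcal F_n$-measurable, and the noise $Z_n$ is $\mathcal F_{n+1}$-measurable with $E_nZ_n=0$. We write $E_n$ and $P_n$ for conditioning on $\mathcal F_n$. The process need not be Markov. It is associated with the flow $\Phi_t$ of

$$\dot x=g(x). \tag{2}$$

Suppose that every trajectory of (2) converges to a root. Must $X_n$ converge to a stable root?

Kaniovski [10, Theorem 1] answered affirmatively in every dimension. He assumed a Lipschitz $g$, independent noise of bounded variance, and the usual summability conditions on steps and bias. He also required that the process eventually stay in a forward invariant compact set satisfying H2 and H5 below, and that it converge to each unstable root with probability zero. His proof uses this last property of the *process* to discard *trajectories of* (2) that tend to unstable roots. That step is not valid, because the process may circulate forever along a polygon formed by such trajectories.

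Later theorems avoid this difficulty in three ways.

- Limit sets of (1) are internally chain transitive (Benaïm [3,4]; see also Fort and Pagès [8], and [5] for the plane). This gives convergence if polygons are assumed absent.
- If the steps decrease fast enough, for instance $\gamma_n=\gamma/n$ with $\gamma$ below a threshold depending on $g$, the process is asymptotic to a single trajectory [3,4].
- Nondegenerate noise excludes linearly unstable roots [11,7,12], linearly unstable cycles [6], and normally hyperbolic repelling sets [4, Theorem 9.1], [12].

The last group of results needs exponential repulsion from an invariant manifold. A polygon has corners, it may contract strongly at some of them, and its return map may be tangent to the identity to infinite order. To our knowledge, no earlier result excludes such polygons for general steps of order $n^{-\alpha}$. We do so here in the plane.

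Fix a compact set $K\subset\mathbf R^m$. Below, $c$ and $C$ denote positive constants that may change from line to line. Our hypotheses are the following.

**H1.** The function $g$ is $C^3$ in a neighborhood of $K$.

**H2.** There are finitely many roots in $K$. Each is *linearly stable* (all eigenvalues of the Jacobian have negative real parts) or *linearly unstable* (some eigenvalue has a positive real part).

**H3.** $cn^{-\alpha}\le\gamma_n\le Cn^{-\alpha}$ for some $\alpha\in(1/2,1]$.

**H4.** On $\{X_n\in K\}$ we have $E_n|Z_n|^4\le C$, $E_n\langle Z_n,e\rangle^2\ge c$ for all unit vectors $e$, and $|W_n|\le w_n$. The numbers $w_n$ are deterministic and $\sum w_n^2<\infty$.

**H5.** Every trajectory of (2) that stays in $K$ for $t\ge0$ converges to a root.

Let $\Omega_K$ be the event that $(X_n)$ is bounded and all its limit points are interior to $K$. We shall prove that for $m=2$ these hypotheses give convergence to a stable root almost surely on $\Omega_K$.

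Hypotheses H2 and H5 are those of [10]. In particular, an unstable root may have a zero eigenvalue. Invariance of $K$ is not needed, and non-attainability of unstable roots is now a consequence. Hypotheses H1, H3 and H4 ask for more regularity than [10]. Section 3 shows that neither $m=2$ nor the lower bound in H4 can be dropped. We do not claim that the other regularity requirements are optimal.

The proof borrows several ideas. The scheme of first escaping and then not returning is Pemantle's [11]. The description of planar limit sets is due to Benaïm and Hirsch [5]. Variation of constants near a saddle, and the observation that noise can change the side on which a polygon is followed, appear in the work on small-noise diffusions [1,2]. Products of powers of coordinates are familiar from Hofbauer's average Lyapunov functions [9]. The main new ingredient is an almost convex function built from exact local first integrals, which needs no rate of repulsion.

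## 2 Strong convergence of planar procedures

**Theorem 1.** *Let $m=2$ and let H1–H5 hold. Then, almost surely on $\Omega_K$, the sequence $X_n$ converges to a linearly stable root.*

We derive this from a statement that does not use H5. It needs some definitions.

A *saddle* is a root with eigenvalues $\lambda>0$ and $-\mu\le0$. It is *hyperbolic* if $\mu>0$ and *degenerate* if $\mu=0$. In linear coordinates along the eigenvectors, a local stable (or center) manifold and the local unstable manifold are $C^3$ graphs $x_1=\varphi_1(x_2)$ and $x_2=\varphi_2(x_1)$. In the chart $u=x_1-\varphi_1(x_2)$, $s=x_2-\varphi_2(x_1)$, system (2) reads

$$\dot u=a(u,s)u,\qquad \dot s=-b(u,s)s,\qquad a(0,0)=\lambda,\quad b(0,0)=\mu. \tag{3}$$

The function $a$ is $C^2$, because $\dot u=g_1-\varphi_1'(x_2)g_2$ vanishes for $u=0$ and its $x_1$-derivative is $C^2$. Likewise $b$ is $C^2$. A nonconstant trajectory can converge to the saddle only along one of the two half-axes of $\{u=0\}$.

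An *edge* is a nonconstant trajectory leading from a saddle to a saddle, possibly the same one. A *network* is a finite union of saddles and edges that contains the ends of its edges. A *bank* is an edge together with one of its two sides.

Each bank ends in a quadrant of the chart (3), called its *corner*. We always choose signs so that $u,s>0$ in the corner under discussion. If the outgoing half-axis $\{s=0,\ u>0\}$ belongs to an edge of the network, the bank of that edge adjoining the corner is the *successor* of the original bank. Distinct banks have distinct successors. Hence the banks split into finite chains and cyclic sequences, and the latter are called *polygons*.

A polygon is *hyperbolic* if all its saddles are hyperbolic, and *degenerate* otherwise. A hyperbolic polygon has an increasing return map $\mathcal P$ on a short one-sided transversal $(0,x_0)$. We call a polygon *retaining* if it is hyperbolic and $\mathcal P(x)<x$ for some arbitrarily small $x>0$.

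**Theorem 2.** *Let $m=2$ and let H1–H4 hold. Almost surely on $\Omega_K$, either $X_n$ converges to a linearly stable root, or its limit set contains a periodic orbit or a retaining polygon.*

In particular, a network whose return maps are all the identity is not attained. The core of both theorems is the following.

**Proposition.** *Let $m=2$ and let H1–H4 hold. If a network $\Gamma$ in the interior of $K$ has no retaining polygon, then $P\{\operatorname{dist}(X_n,\Gamma)\to0\}=0$.*

### 2.1 Reduction to the Proposition

We may assume that $g$ is $C^3$ with compact support and that the bounds of H4 always hold. To see this, fix $n_0$ and cut off $g$ outside a neighborhood of $K$. Start a new process from $X_{n_0}$, replacing $(W_n,Z_n)$ by zero and an independent standard normal vector whenever the original $X_n$ is outside $K$. The two processes coincide on $\{X_n\in K\text{ for all }n\ge n_0\}$, and these events cover $\Omega_K$.

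We use two known results.

(I) Under H1, H3 and H4, the probability of convergence to a given linearly unstable root interior to $K$ is zero, in any dimension [12, Theorem 2.2.4].

(II) Let $g$ be Lipschitz and let H3 hold. If $(X_n)$ is bounded and $\sum\gamma_n(W_n+Z_n)$ converges, then the limit set $L$ is compact, connected and invariant, and the flow on $L$ has no proper attractor [4, Sections 4 and 5]. Consequently, if an open set $O$ meets $L$ and $\Phi_T(\overline O)\subset O$ for some $T>0$, then $L\subset O$.

**Proof of Theorems 1 and 2.** The series in (II) converges almost surely. If $L$ contains a linearly stable root, or a root whose eigenvalues both have positive real parts, then (II) shows that $L$ is that point. The second case is excluded by (I). It remains to consider the case in which all roots in $L$ are saddles and $L$ contains no periodic orbit.

No trajectory in $L$ crosses a transversal twice. Otherwise two successive crossings give Bendixson's Jordan curve, made of an arc of the trajectory and a piece of the transversal. The side $O$ into which the flow enters satisfies $\Phi_T(\overline O)\subset O$ for large $T$. It meets $L$ but does not contain the arc, contrary to (II).

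Thus every nonconstant trajectory in $L$ is an edge. At most two edges end at each saddle, so $L$ is one of finitely many networks. The Proposition now gives Theorem 2.

Under H5 there is no periodic orbit in $K$. There is also no retaining polygon in its interior. Indeed, if $\mathcal P(x)<x$ with $x$ small, the trajectory through $x$ stays near the polygon and returns to the transversal infinitely often, so it does not converge. This gives Theorem 1. ∎

### 2.2 An almost convex function near the network

Fix $\Gamma$ as in the Proposition. Let $S$ be its set of saddles and $\Gamma_0$ the union of its hyperbolic polygons, saddles included. Put $\varepsilon=(2\alpha-1)/4$.

At a hyperbolic saddle put $\rho=\mu/\lambda$ and $r=b/a$. Replace $u$ and $s$ by

$$u\exp\int_0^u\Big(\frac{r(v,0)}{\rho}-1\Big)\frac{dv}v,\qquad s\exp\int_0^s\Big(\frac{\rho}{r(0,v)}-1\Big)\frac{dv}v .$$

This preserves (3) and the smoothness of $a$ and $b$. The new ratio is $\rho^2r(u,s)/(r(u,0)r(0,s))$. We may therefore assume that $r=\rho$ on both axes.

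The *box* of a saddle is $\{|u|,|s|\le\delta\}$. Choose $\delta<1/2$ so small that the boxes of size $2\delta$ are disjoint and, on them, $\lambda/2\le a\le2\lambda$ and

$$b\ge\mu/2\ \ \text{(hyperbolic saddle)},\qquad |b|\le\frac{\varepsilon\lambda}{7q}\ \ \text{(degenerate saddle)}. \tag{4}$$

Here $q\ge2$ is the largest exponent in the proof of Lemma 2. It does not depend on $\delta$.

For small $\delta$, the network meets each closed corner only along the axes. To check this, note that $b(0,s)>0$ on the incoming half-axis, so $(\log s)^{\cdot}\le Cu$ in the corner. Since $u$ decays exponentially in backward time, no trajectory in the open corner tends to the saddle as $t\to-\infty$. None does so as $t\to+\infty$ either, and $\Gamma$ has finitely many edges.

**Lemma 1.** *In a hyperbolic corner put $\xi=\log u$ and $\eta=\log s$. There is a positive $C^2$ first integral $I$ such that $\log I-\rho\xi-\eta$, and its first and second derivatives in $(\xi,\eta)$, tend to zero as $us\to0$.*

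**Proof.** The $C^2$ function $k=r-\rho$ vanishes on both axes. Hence $k$, $uk_u$, $sk_s$ and $usk_{us}$ are $O(us)$. Also $k_{uu}$ is continuous and vanishes for $s=0$, and symmetrically for $k_{ss}$. So $k$ and its first two derivatives in $(\xi,\eta)$ are $o(u+s)$, uniformly as $us\to0$.

Along a trajectory, $\omega=\rho\xi+\eta$ satisfies $d\omega/d\xi=-k$. Since $d\eta/d\xi\le-\rho/4$, we have $\int(u+s)\,d\xi\le C$. Thus $u^\rho s$ changes by a bounded factor, and $us$ remains small if it starts small. The integrals of the absolute values of $k$ and of its first two derivatives along the trajectory therefore tend to zero.

Let $\log I=\Theta(\xi,\omega)$ be the value of $\omega$ when the trajectory reaches $u=2\delta$. The differential equation and its first two variational equations give $\Theta-\omega\to0$, $\Theta_\omega\to1$ and $\Theta_{\omega\omega}\to0$. The remaining derivatives are controlled by the identity $\Theta_\xi=k\Theta_\omega$. ∎

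**Lemma 2.** *There is a function $V\ge0$ on $\mathbf R^2$ which vanishes on $\Gamma$, has a Lipschitz gradient, and is $C^2$ on $\{V>0\}$. With $\theta=1/q$, the following hold at all points of a neighborhood $U_0$ of $\Gamma$ where $V>0$.*

*(a) $\langle\nabla V,g\rangle\ge0$ and $V''(y,y)\ge-CV^\theta|y|^2$.*

*(b) Either $|\nabla V|^2\le CV^{1+\theta}$, or both $\operatorname{dist}(\cdot,\Gamma_0)\le CV^\theta$ and $|\nabla V|^2\le CV\operatorname{dist}(\cdot,S)$.*

*Moreover, within $U_0$ and the boxes:*

*(c) Every hyperbolic polygon has a corner, called marked, in which $V>0$ and*
$$V''(y,y)\ge cs^q\langle\nabla u,y\rangle^2-CV^\theta|y|^2.$$

*(d) In every corner of a degenerate polygon, $V\ge(us)^q$.*

**Proof.** Put $V=0$ on all banks and quadrants that do not belong to a polygon. Along a compact part of an edge we use flow-box coordinates $(t,d)$, where $d$ is a first integral, zero on the edge and positive on the bank considered.

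*Joining two functions on a bank.* Suppose $V_-\le V_+$, both are nondecreasing along trajectories, and they and their gradients are $O(d)$. Put $V=(1-\chi)V_-+\chi V_+$, where $\chi(t)$ increases smoothly from 0 to 1. Then $V$ is nondecreasing along trajectories. Since $|\nabla\chi|^2\le C\chi$,

$$V''=(1-\chi)V_-''+\chi V_+''+O(d),\qquad |\nabla V|^2\le C\big[(1-\chi)|\nabla V_-|^2+\chi|\nabla V_+|^2+\chi V_+^2\big]. \tag{5}$$

All such joins are made outside the boxes of size $\delta$.

*Hyperbolic polygons.* Call $f$ *regular of order* $p>0$ if $\log f(e^\xi)-p\xi$ tends to a constant, and its first two derivatives tend to zero, as $\xi\to-\infty$. Compositions and inverses of regular functions are regular, and orders multiply under composition. An increasing $C^2$ diffeomorphism fixing 0 is regular of order 1.

Number the corners $1,\dots,l$ along the flow. On the bank from corner $j$ to corner $j+1$, Lemma 1 shows that $I_j$ and $I_{j+1}$, continued along trajectories, are regular functions of $d$. Their orders are $1$ and $\rho_{j+1}$.

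Start with $V_1=I_1^{q_1}$ and continue it as a first integral through corners $2,\dots,l$. In corner $j$ we obtain a regular function $V_j$ of $I_j$. Thus, with two derivatives,

$$\log V_j=p_j\xi+q_j\eta+\text{const}+o(1),\qquad p_j=\rho_jq_j,\qquad p_{j+1}=q_j\quad(j<l). \tag{6}$$

On the last bank let $V_-$ be $V_l$ continued forward, and let $V_+$ be $V_1$ continued backward. On a given trajectory their values are $V_1(x)$ and $V_1(\mathcal P(x))$, where $x$ is its previous crossing of a transversal in corner 1. The polygon is not retaining, so $V_-\le V_+$ near the edge. In particular $q_l\ge p_1$. Join these two functions as above.

Choose $q_1$ so that $\min_jp_j=2$, and mark a corner where the minimum is attained. Then all $p_j,q_j\ge2$. By (6), for small $us$ we have $V\asymp u^{p_j}s^{q_j}$ and

$$V_{uu}\asymp V/u^2,\qquad V_{ss}\asymp V/s^2,\qquad |V_{us}|\le \frac{CV}{us}\le Cus,\qquad |\nabla V|^2\le CV(u^2+s^2).$$

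Also $us\le CV^\theta$. Returning to the original coordinates changes $V''$ by $O(|\nabla V|)=O(V^{1/2})$. This proves (a), (b) and (c) in the corners.

On a bank, a regular function $f(d)$ of order at least 2 satisfies $0\le f''\le C$ and $f'^2\le Cf\le Cd^2$ for small $d$. Together with (5) and $d\le CV^\theta$, this proves (a) and (b) there.

*Degenerate polygons.* Number the corners so that $\mu_l=0$. Choose exponents $p_j,q_j\ge3$ with $p_j\lambda_j>q_j\mu_j$ and $q_j>p_{j+1}$, cyclically. This is done by starting from $p_l=3$ and working backward. The last requirement, $p_l\lambda_l>q_l\mu_l$, holds automatically.

Put $V=u^{p_j}s^{q_j}$ in corner $j$. For small $\delta$ it increases along trajectories. On the next bank, join it first to $d^{(q_j+p_{j+1})/2}$ and then to the monomial of corner $j+1$. The strict inequalities between the exponents give the required ordering near the edge.

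In the corners, $|V''|\le Cus$ and $|\nabla V|^2\le CusV$. On the banks the same holds with $d$ in place of $us$, by (5). This proves (a), (b) and (d).

In all cases $V''$ is bounded on $\{V>0\}$, and $\nabla V$ tends to zero at $\Gamma$. Hence $\nabla V$ is Lipschitz. Finally, multiply by a smooth cutoff equal to 1 near $\Gamma$. ∎

Like every nonnegative function with a Lipschitz gradient, $V$ satisfies $|\nabla V|^2\le CV$ on all of $\mathbf R^2$. Thus $\sqrt V$ is Lipschitz.

### 2.3 Following a bank

From now on $n$ is large. All conditional estimates are uniform, so they also apply at stopping times. We call $t(n,k)=\sum_{n\le j<k}\gamma_j$ the *duration* from $n$ to $k$. By H3:

- $\gamma_k\le C\gamma_n$ for $k\ge n$, and $\sum_{k\ge n}\gamma_k^2\asymp n^{-4\varepsilon}$;
- $k\asymp n$ over bounded durations;
- $\log k\asymp\log n$ over durations $O(\log n)$.

Let $\varphi$ be one of the finitely many coordinates $u,s,d$, extended to a compactly supported $C^2$ function. Taylor's formula and H4 give

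$$\varphi(X_{k+1})=\varphi(X_k)+\gamma_k\big[\langle\nabla\varphi,g\rangle(X_k)+\zeta_k+r_k\big].$$

Here $E_k\zeta_k=0$, $E_k\zeta_k^4\le C$ and $|r_k|\le C(w_k+\gamma_k)$. The conditional $L^2$ distance from $\zeta_k$ to $\langle\nabla\varphi(X_k),Z_k\rangle$ is $O(\gamma_k)$. So $E_k\zeta_k^2\ge c$ while $X_k$ is in the chart.

Let $\mathcal E_n$ be the event that all partial sums of $\sum_{k\ge n}\gamma_k(W_k+Z_k)$ and of the series $\sum_{k\ge n}\gamma_k(\zeta_k+r_k)$ have norm at most $n^{-\varepsilon}$. By Doob's inequality, $P_n(\mathcal E_n^c)\le Cn^{-2\varepsilon}$. On $\mathcal E_n$ all steps are $O(n^{-\varepsilon})$, and Gronwall's inequality gives

$$|X_k-\Phi_{t(i,k)}(z)|\le C\big(|X_i-z|+n^{-\varepsilon}\big)e^{Ct(i,k)},\qquad n\le i\le k,\quad z\in\mathbf R^2. \tag{7}$$

On a part $D$ of the chart we have $\langle\nabla\varphi,g\rangle=\beta\varphi$, where $\beta$ is $a$, $-b$ or $0$. Up to and including the first exit from $D$,

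$$\varphi(X_k)=\Pi_k\big(\varphi(X_n)+Y_k\big),\qquad \Pi_k=\prod_{j=n}^{k-1}\big(1+\gamma_j\beta(X_j)\big),\qquad Y_k=\sum_{j=n}^{k-1}\frac{\gamma_j(\zeta_j+r_j)}{\Pi_{j+1}}. \tag{8}$$

**Lemma 3.** *Let $N>n$ and $0<\pi_k^-\le\pi_k^+$ be $\mathcal F_n$-measurable, with*
$$\sigma^2:=\sum_{n\le k<N}(\gamma_k\pi_k^+)^2\le C_0\sum_{n\le k<N}(\gamma_k\pi_k^-)^2 .$$
*Let $G$ be the event that $X_k\in D$ and $\pi_k^-\le1/\Pi_{k+1}\le\pi_k^+$ for all $n\le k<N$. There is $c_0>0$, depending on $C_0$ but not otherwise on $N$ or the weights, such that*
$$P_n(G)\ge1-c_0\quad\text{implies}\quad P_n(G,\ Y_N\ge c_0\sigma)\ge2c_0 .$$

**Proof.** Stop the sum $Y$ just before the first term for which the conditions of $G$ fail. This is a predictable truncation. Let $M$ be the martingale part of the stopped sum.

If $P_n(G)\ge1/2$, then $E_nM^2\ge c\sigma^2$. The inequalities of Burkholder and Minkowski give $E_nM^4\le C\sigma^4$. By Hölder's inequality, $E_nM^+=\frac12E_n|M|\ge c\sigma$. The Paley–Zygmund inequality then gives $P_n(M\ge c'\sigma)\ge c'$ for some $c'\in(0,1)$.

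By the Cauchy–Schwarz inequality, the terms $r_k$ contribute at most $C\sigma\big(\sum_{k\ge n}(w_k+\gamma_k)^2\big)^{1/2}=o(\sigma)$. Take $c_0=c'/3$. ∎

For $\varphi=u$ in a box we always have $e^{\lambda t(n,k)/3}\le\Pi_k\le e^{2\lambda t(n,k)}$. So for every duration $t(n,N)\ge1$, Lemma 3 applies with $\sigma^2\asymp\gamma_n$ and with constants independent of $N$.

Let $U$ be a thin neighborhood of $\Gamma$, with compact closure in $U_0$. The *gate* of a corner is
$$U\cap\{0\le u\le\delta,\ \delta/4\le s\le3\delta/4\}.$$
On it $u$ is as small as we wish if $U$ is thin enough. Put

$$v_n=\begin{cases}n^{1-2\alpha}/\log n,&\alpha<1,\\ 1/n,&\alpha=1,\end{cases}\qquad \tau_n=\inf\{k\ge n:\ X_k\notin U\ \text{ or }\ V(X_k)\ge Rv_k\},$$

where $R\ge1$ will be fixed later. For a constant $s_*>0$, let $M_k$ be the union over the marked corners of the sets
$$\{\gamma_k^{3/4}\le u\le\delta/2,\ \ s_*\le s\le7\delta/8\}.$$

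**Lemma 4.** *One can choose $U$ and $s_*$ so that, for every $R$ and all large $n$, the following hold.*

*(a) If $X_n$ is in the gate of a marked corner, then $P_n(X_k\in M_k)\ge c$ whenever $1\le t(n,k)\le2$.*

*(b) If $X_n\in U$, then with conditional probability at least $c$, within duration $C\log n$, either $\tau_n$ occurs or the process visits the gate of a marked corner.*

**Proof.** We choose a large $\Lambda$, then a large $T$, then a thin $U$. Write $u_k,s_k$ for the coordinates of $X_k$.

*Step 1: reaching some gate.* Suppose that $X_n$ lies in an inner box $D=\{|u|,|s|<\delta/2\}$, say with $u_n\ge0$. Apply Lemma 3 to $u$ over duration $(2/\lambda)\log n$. Its conclusion would give $u_N\ge cn^{2/3}\sqrt{\gamma_n}\to\infty$, which is impossible. So the process leaves $D$ within this duration with probability at least $c_0$.

A point of $U$ outside the inner boxes is close to a point of $\Gamma$ outside them. The trajectory of the latter reaches a point $\{u=0,\ |s|=\delta/2\}$ of its terminal box in bounded time. By (7), with probability tending to 1 the process then reaches a gate or leaves $U$.

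*Step 2: leaving the incoming axis.* Let $X_n$ be in a gate, and fix $T\ge2$. By (7), if $U$ is thin, then on $\mathcal E_n$ the process stays in the box for duration $T+1$. During this time $|u_k|$ is small and $s_*\le s_k\le7\delta/8$, for some $s_*=s_*(T)>0$. Since $u_n\ge0$, Lemma 3 gives

$$P_n\big(\mathcal E_n,\ u_k\ge ce^{\lambda t(n,k)/3}\sqrt{\gamma_n}\big)\ge c,\qquad 1\le t(n,k)\le T+1,$$

with $c$ independent of $T$. This proves (a).

Let $n_1$ be the first index with $t(n,n_1)\ge T$. For $T$ large in terms of $\Lambda$, with probability at least $c$ we have $u_{n_1}\ge\Lambda\sqrt{\gamma_n}$, $u_{n_1}$ small, and $s_*\le s_{n_1}\le7\delta/8$.

*Step 3: crossing the corner.* Condition on such a state at $n_1$. Restart (8) there and write $t_k=t(n_1,k)$.

The martingale part of $Y$ for $u$ has variance at most $C\gamma_n$. By Doob's inequality there is an event $G'\subset\mathcal E_{n_1}$, of conditional probability at least $1-C\Lambda^{-2}-o(1)$, on which

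$$\tfrac12\Pi_ku_{n_1}\le u_k\le\tfrac32\Pi_ku_{n_1} \tag{9}$$

up to and including the exit from the box. On $G'$ this exit takes duration at most $(2/\lambda)\log n$. Before it, $\sum\gamma_ku_k\le C$, because $\Pi_k$ grows exponentially.

Put $\tilde s_k=s_k-\sum_{n_1\le j<k}\gamma_j(\zeta_j+r_j)$, with $\zeta,r$ corresponding to $s$. On $G'$, until the exit,

$$|\tilde s_k-s_k|\le n^{-\varepsilon},\qquad \tilde s_{k+1}=\tilde s_k-\gamma_kb(X_k)s_k. \tag{10}$$

We claim that with probability at least $c$, within duration $C\log n$, the process either leaves $U$ or reaches an index $N$ with

$$u_*\le u_N\le\delta,\qquad 0<s_N\le\delta, \tag{11}$$

where $u_*>0$ does not depend on $\Lambda$, $T$ or $U$.

*Hyperbolic saddle.* By (4) and (10), $|s_k|\le s_{n_1}e^{-\mu t_k/2}+2n^{-\varepsilon}$ on $G'$. So there is no exit through $|s|=\delta$, and $\sum\gamma_k(u_k+|s_k|)\le C$ before the exit.

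Since $a$ and $b$ are Lipschitz, the products $\Pi_k$ for $u$ and $s$ are within a factor $C_1$ of $e^{\lambda t_k}$ and $e^{-\mu t_k}$, respectively. The constant $C_1$ does not depend on $\Lambda$, $T$ or $U$.

Let $N$ be the first index with $e^{\lambda t_N}u_{n_1}\ge\delta/(4C_1)$. It is $\mathcal F_{n_1}$-measurable, and $N>n_1$ because $u_{n_1}$ is small. By (9), on $G'$ the process stays in the box up to $N$, and $u_N\ge\delta/(8C_1^2)$.

Apply Lemma 3 to $s$, with $\pi_k^\pm=C_1^{\pm1}e^{\mu t_{k+1}}$. Its constant $c_0$ is independent of $\Lambda$, so we may fix $\Lambda$ with $P_{n_1}(G')\ge1-c_0$. Then $P_{n_1}(G',\ s_N>0)\ge c_0$, which proves the claim.

*Degenerate saddle.* Work on $G'$, and stop at the first $N$ with $u_N\ge\delta/2$ or $X_N\notin U$. By (4) and (10),
$$\tilde s_{k+1}\ge\Big(1-\frac{2\varepsilon\lambda}{7q}\gamma_k\Big)\tilde s_k\qquad\text{as long as }\tilde s_k\ge n^{-\varepsilon}.$$
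Induction over a duration at most $(2/\lambda)\log n$ gives $\tilde s_k\ge s_*n^{-6\varepsilon/(7q)}$. Hence $s_k\ge n^{-\varepsilon/q}$.

In the part of the corner lying in $U$ with $s\ge\delta/2$, we have $b>0$, so $\tilde s_k$ decreases there. Thus there is no exit through $s=\delta$, and the claim follows.

If this corner belongs to a polygon and $X_N\in U$, then Lemma 2(d) gives $V(X_N)\ge cn^{-\varepsilon}\ge Rv_N$. In that case $\tau_n\le N$.

*Step 4: reaching the next gate.* Suppose that (11) holds. If the bank has no successor, then $X_N\notin U$. Otherwise, if $X_N\in U$, it is close to the outgoing edge, and $d(X_N)>0$ for the flow-box coordinate of the successor.

The nearest point of that edge reaches $s=\delta/2$ at the next corner in bounded time. Use (7), and Lemma 3 for $d$ with $\Pi_k=1$, over this duration. With probability at least $c$, the process arrives near that point with $d>0$. It is then in the next gate or outside $U$.

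Repeat Steps 2–4, at most as many times as there are banks. On a finite chain the process leaves $U$. On a degenerate polygon $\tau_n$ occurs. On a hyperbolic polygon the process reaches the marked gate, unless it leaves $U$ first. This proves (b). ∎

The next lemma bounds the future fluctuations of $V$. For $\alpha<1$ it gains a logarithm, because the process spends most of its time near saddles, where the noise hardly affects $V$. This gain matches the logarithmic waiting time in Lemma 4(b).

Fix $0<\kappa<\min(4\varepsilon\theta,\alpha/4)$. For $k\ge n$ put

$$Q_k=n^{-\kappa}+\operatorname{dist}(X_k,S)\,\mathbf 1\{\operatorname{dist}(X_k,\Gamma_0)\le n^{-\kappa}\}.$$

**Lemma 5.** $E_n\sum_{k\ge n}\gamma_k^2Q_k\le Cv_n$.

**Proof.** Since $Q_k$ is bounded, this is clear for $\alpha=1$. Let $\alpha<1$. The complement of $\mathcal E_n$ contributes $O(n^{-6\varepsilon})=o(v_n)$.

Split $[n,\infty)$ into blocks of duration $\ell+o(1)$, where $\ell=c_1\log n$ and $c_1$ is small. In a block, consider the first index $i$, if any, at which $X_i$ is within $n^{-\kappa}$ of a point $z\in\Gamma_0$. On $\mathcal E_n$, (7) keeps the process within $n^{-c}$ of the trajectory of $z$ for the rest of the block.

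All saddles of $\Gamma_0$ are hyperbolic, so $\int_0^\infty\operatorname{dist}(\Phi_t(z),S)\,dt\le C$ uniformly on $\Gamma_0$. Therefore $\sum\gamma_kQ_k\le C$ in each block.

The largest step in a block is at most $C/\ell$ times the sum of $\gamma_k^2$ over the preceding block. Hence, on $\mathcal E_n$,
$$\sum_{k\ge n}\gamma_k^2Q_k\le C\big(\gamma_n+n^{1-2\alpha}/\ell\big)\le Cv_n.\qquad∎$$

### 2.4 Proof of the Proposition

Put $h=Rv_n$ and
$$\mathcal A_n=\{X_k\in U\text{ for all }k\ge n,\ \ V(X_k)\to0\}.$$

We apply Taylor's formula to $f=V$ and to $f=H:=(1-V/h)_+^3$:

$$f(X_{k+1})-f(X_k)=\gamma_k\langle\nabla f(X_k),\Xi_k\rangle+\gamma_k^2\int_0^1(1-t)f''(X_k+t\gamma_k\Xi_k)(\Xi_k,\Xi_k)\,dt. \tag{12}$$

Here we set $f''=0$ on $\{V=0\}$. This is legitimate because $\nabla f$ is Lipschitz and vanishes on that set, so its derivative along a segment vanishes at almost every point of the segment lying in the set.

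By H4, the event $\{|\Xi_k|>\gamma_k^{-1/8}\}$ contributes at most $C\gamma_k^{9/4}\sup|f''|$ to the conditional mean of the last term. Outside that event, the segment stays within $\gamma_k^{7/8}$ of $X_k$.

If $X_k\in U$, $|y-X_k|\le\gamma_k^{7/8}$ and $V(y)\le h$, then Lemma 2(b) gives

$$|\nabla V(y)|^2\le ChQ_k. \tag{13}$$

The constant is independent of $R$ once $n$ is large in terms of $R$.

*Step 1: from the level $Rv_n$ the process need not return.* We have $\sup|H''|\le C/h$. For $X_k\in U$, Lemma 2(a) and (13) give $\langle\nabla H,g\rangle\le0$ and $|\nabla H|^2\le CQ_k/h$ at $X_k$. They also give $H''\le CQ_k/h$, as a quadratic form, within $\gamma_k^{7/8}$ of $X_k$.

Using $\gamma_kw_k|\nabla H|\le w_k^2+\gamma_k^2|\nabla H|^2$ in (12), we obtain

$$E_k[H(X_{k+1})-H(X_k)]\le w_k^2+C\gamma_k^2Q_k/h\qquad\text{on }\{X_k\in U\}.$$

If $V(X_n)\ge h$, then $H(X_n)=0$, whereas $H(X_k)\to1$ on $\mathcal A_n$. Stop at the exit from $U$. Fatou's lemma and Lemma 5 give $P_n(\mathcal A_n)\le\sum_{k\ge n}w_k^2+C/R$. Fix $R$ so large that, for large $n$,

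$$P_n(\mathcal A_n)\le\tfrac12\qquad\text{on }\{V(X_n)\ge Rv_n\}. \tag{14}$$

*Step 2: the process reaches this level or leaves $U$.* Write $\tau=\tau_n$ and $p=P_n(\tau<\infty)$. We show that $p\ge c$. We may suppose that $\tau>n$. If $\alpha=1$, Lemma 4(b) allows us to suppose also that $X_n$ is in the gate of a marked corner. Put

$$\mathcal G=E_n\sum_{n\le k<\tau}\gamma_k^2\,\mathbf 1\{X_k\in M_k\}.$$

If $\alpha=1$, take $J=1$ block of duration about 3, starting at $n$. If $\alpha<1$, take $J\asymp n^{1-\alpha}/\log n$ disjoint blocks in $[n,2n]$, each of duration about $C'\log n$ with $C'$ large. In both cases $J\gamma_n\asymp v_n$, and $\gamma_k\asymp\gamma_n$ on the blocks.

By Lemma 4, every block $\mathcal B$ satisfies

$$E_n\sum_{k\in\mathcal B,\ k<\tau}\gamma_k\mathbf 1\{X_k\in M_k\}+2P_n(\tau\in\mathcal B)\ge cP_n(\tau\ge\min\mathcal B)\ge c(1-p).$$

Summing gives $\mathcal G\ge c\gamma_n[cJ(1-p)-2p]$. Thus either $p$ exceeds a fixed positive constant, or $\mathcal G\ge cv_n$. Assume the latter.

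For $n\le k<\tau$ we have $V(X_k)\le h$. Since $\sqrt V$ is Lipschitz, $V\le4h$ within $\gamma_k^{7/8}$ of $X_k$. If $X_k\in M_k$, this whole ball lies in the marked corner and has $s\ge s_*/2$. Lemma 2(a),(c), H4, (12) and (13) therefore give

$$E_k[V(X_{k+1})-V(X_k)]\ge c\gamma_k^2\mathbf 1\{X_k\in M_k\}-Cn^{-\kappa}\gamma_k^2-C\gamma_kw_k\sqrt{hQ_k}.$$

By Lemma 5 and the Cauchy–Schwarz inequality, the expected sum of the last two terms is $o(v_n)$. Hence

$$\liminf_{N\to\infty}E_nV(X_{\tau\wedge N})\ge cv_n .$$

On the other hand, $\sqrt{V(X_{\tau\wedge N})}\le\sqrt h+C\sup_{k\ge n}\gamma_k|\Xi_k|$. So

$$E_n\sup_NV(X_{\tau\wedge N})^2\le C\Big(h^2+\sum_{k\ge n}\gamma_k^4\Big)\le Ch^2 .$$

On $\{\tau=\infty\}$ we have $V(X_N)\le Rv_N\to0$. By dominated convergence and the Cauchy–Schwarz inequality,
$$cv_n\le E_n[V(X_\tau);\ \tau<\infty]\le CRv_n\sqrt p .$$
Thus $p\ge c$ in this case too.

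*Step 3: conclusion.* At time $\tau$, either the process has left $U$ or (14) applies. Hence $P_n(\mathcal A_n)\le1-c$ for all large $n$.

The events $\mathcal A_n$ increase. So for fixed $i$ we have $P_n(\mathcal A_i)\le1-c$ for all large $n$. By Lévy's zero-one law, $P_n(\mathcal A_i)\to\mathbf 1_{\mathcal A_i}$, and therefore $P(\mathcal A_i)=0$. Since $\{\operatorname{dist}(X_n,\Gamma)\to0\}\subset\bigcup_i\mathcal A_i$, the Proposition follows. ∎

## 3 Procedures that do not converge

**Theorem 3.** *(a) For $m=2$ there is a procedure with $Z_n=0$ which satisfies all of H1–H5 except the lower bound in H4, and which does not converge.*

*(b) For each $m\ge3$ there is a procedure satisfying H1–H5, with hyperbolic roots, $W_n=0$ and bounded independent identically distributed noise, which with positive probability does not converge.*

*In both cases $g$ is $C^\infty$, $P(\Omega_K)=1$, and all hypotheses of [10, Theorem 1] hold.*

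**Proof.** We start the procedures at a large index $n_0$. Renumbering does not affect H3.

*A planar field.* For $z=(x,w)$ put
$$A=1-x^2-w^2-2w,\qquad B=1-x^2-w^2+2w.$$
The circles $A=0$ and $B=0$ meet at $z_\pm=(\pm1,0)$. For any functions $p,q$, the system

$$\dot x=\tfrac12\big[(1+w)qB-(1-w)pA\big],\qquad \dot w=-\tfrac12x(pA+qB) \tag{15}$$

satisfies

$$\dot A=2xpA,\qquad \dot B=-2xqB. \tag{16}$$

Take $p=1+x/2$ and $q=1-x/2$. Then $(AB)^{\cdot}=2x^2AB$. The points $z_\pm$ are hyperbolic saddles, and the four arcs between them are edges. The other roots are $(0,0)$ and $(0,\pm\sqrt3)$. There the Jacobian has trace $-(1+w^2)/2$ and determinant $3(1-w^2)^2$, so they are linearly stable.

In polar coordinates $(r,\vartheta)$, let $g_0$ be this field for $r\le3$, and the field $\dot r=5-r$, $\dot\vartheta=\sin\vartheta$ for $r\ge4$. In between, take a smooth convex combination with positive weights. This adds a stable root and a hyperbolic saddle on $r=5$.

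We have $AB=(r^2-1)^2-4r^2\sin^2\vartheta\ge28$ for $r\ge3$. For $3\le r\le4$, the outer field gives $(AB)^{\cdot}\ge4r(r^2-3)-4r^2>0$. Thus $|AB|$ is nondecreasing in $r\le4$. LaSalle's principle, together with the explicit motion on the circles and in $r\ge4$, shows that every trajectory of $g_0$ converges to a root.

*Part (a).* Take $\gamma_n=n^{-3/4}$, and start on an edge bounding the lens $\{A>0,\ B>0\}$. Put $X_{n+1}=\Phi_{\gamma_n}(X_n)$, with one exception. When $X_n$ is within $\gamma_n^2$ of the saddle it is approaching, let $X_{n+1}$ be the point of the other edge of the lens at distance $\gamma_n^2$ from that saddle.

The approach to a saddle is exponential in the duration, which grows like $n^{1/4}$. So the exception occurs infinitely often, and $X_n$ circulates forever. It satisfies (1) with $Z_n=0$ and a deterministic $W_n=O(\gamma_n)$. Take for $K$ the disc $r\le6$.

*Part (b): the field.* It suffices to treat $m=3$, since further coordinates can obey $\dot v=-v$. Choose smooth functions as follows.

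- $\chi(z)\in[0,1]$ equals 1 near $z_+$ and vanishes for $|z-z_+|\ge1/4$.
- $\omega(y)\in[0,1]$ vanishes for $|y|\le1/4$ and equals 1 for $|y|\ge1/2$.
- $\psi(y)$ is odd and bounded, with bounded derivative. It equals $y$ on $[-1,1]$, and $(\psi(y)/y)'<0$ for $y>1$.

Let $z$ move by $g_0$, but with $q=1-x/2+200\chi(z)\omega(y)$ in (15). For a constant $M\ge1$ put

$$\dot y=(2M+1)\chi(z)\psi(y)-(M+1)y .$$

The resulting field $g$ is globally Lipschitz. It has three roots over $z_+$, and one root, with $y=0$, over each other root of $g_0$. The Jacobians there are block triangular and hyperbolic.

We check that every trajectory converges. If $AB=0$, then $z$ converges to $z_+$ or $z_-$. If ever $r\ge3$, the trajectory never again meets the support of $\chi$, so $z$ follows $g_0$.

In the remaining case, $(\log|A|)^{\cdot}=x(2+x)$ at all times. This is at least $-1$ everywhere and at least 2 on the support of $\chi$. Hence, unless $y\equiv0$,

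$$\frac d{dt}\big(\log|y|-M\log|A|\big)\le-1 .$$

Since $A$ is bounded, $y\to0$, and again $z$ eventually follows $g_0$.

In all cases $z$ converges. Then $y$ eventually solves an autonomous scalar equation with bounded solutions, so it converges too.

*Part (b): the procedure.* Let $Z_n$ be independent and uniform on $[-1,1]^3$, and put
$$\gamma_n=\gamma/n,\qquad \gamma=1/2000,\qquad M=16(1+52/\gamma).$$
Start in the lens near $z_+$, with $y=0$, $B=\delta$ and $A=n_0^{-\gamma}$, where $\delta$ is small and fixed.

For large $|X|$ we have $\langle g(X),X\rangle\le-c|X|^2$. So for large $n_0$ the process never leaves a fixed ball. Let $K$ be a larger ball. It is forward invariant, and unstable roots are not attained, by (I).

In the lens, the rates in (16) are at most 403 in absolute value. As long as $A,B\ge cn^{-1/4}$, the increments of $\log A$ and $\log B$ equal $2\gamma_nxp$ and $-2\gamma_nxq$, up to martingale differences $O(n^{-3/4})$ and remainders $O(n^{-3/2})$. Conversely, while the accumulated errors are at most $1/10$, we have $A,B\ge cn^{-1/4}$, because $403\gamma<1/4$.

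Stopping and Doob's inequality now give an event of probability tending to 1 as $n_0\to\infty$ on which the process stays in the lens and these errors never exceed $1/10$. We may require the same bound for all partial sums of $\sum\gamma_nZ_n$. We work on this event.

Let $D_\pm$ be the parts of the lens near $z_\pm$ where $A,B\le\delta$. For small $\delta$, on the corresponding sets of size $2\delta$,

$$\begin{aligned}\text{near }z_+:&\quad \chi=1,\quad 2\le(\log A)^{\cdot}\le4,\quad 200\,\omega(y)\le-(\log B)^{\cdot}\le403,\\ \text{near }z_-:&\quad 2\le(\log B)^{\cdot}\le4,\quad -(\log A)^{\cdot}\ge\tfrac12 .\end{aligned}$$

Travel between $D_+$ and $D_-$ close to an edge takes bounded duration, since $\dot x$ there has a fixed sign and is bounded away from zero. It changes $\log A$ and $\log B$ by bounded amounts.

Let $n_j$ be the index of entry into $D_+$ after $j$ circuits, and let $a_j=-\log A(X_{n_j})$. Thus $a_0=\gamma\log n_0$. The passage through $D_+$ lasts between $a_j/4-C$ and $a_j/2+C$. Call it *successful* if $|y|\ge1/2$ from duration $a_j/8+1$ until its end.

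After a successful passage, $25a_j-C\le-\log B\le202a_j+C$. The passage through $D_-$ then lasts between $25a_j/4-C$ and $101a_j+C$. For large $n_0$ it follows that $a_{j+1}\ge25a_j/8-C\ge3a_j$, and that the circuit lasts at most $102a_j$. So if all earlier passages were successful,

$$a_j\ge3^ja_0,\qquad \gamma\log n_j\le a_0+102\sum_{i<j}a_i\le52a_j. \tag{17}$$

It remains to estimate the probability of a first failure. During passage $j$, until $|y|>1$, the third coordinate agrees with the solution of
$$\hat y_{k+1}=(1+M\gamma_k)\hat y_k+\gamma_kZ_k^{(3)},\qquad \hat y_{n_j}=y_{n_j}.$$
Let $N$ be the first index with $t(n_j,N)\ge a_j/8$. The coefficient of the uniform variable $Z^{(3)}_{n_j}$ in $\hat y_N$ is at least $c\gamma_{n_j}e^{Ma_j/16}$. Conditioning on the other noises and using (17), we get

$$P_{n_j}(|\hat y_N|\le1)\le Cn_je^{-Ma_j/16}\le Ce^{-a_j}.$$

Otherwise $|y|$ exceeds 1 by time $N$. It then stays above $1/2$ for the rest of the passage, because the drift points away from zero on $[-1,1]$, while the steps and the noise sums are small.

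The probability of any failure is therefore at most $o(1)+C\sum_je^{-3^ja_0}$, which tends to zero as $n_0\to\infty$. If no failure occurs, the process visits both $D_+$ and $D_-$ infinitely often and does not converge. ∎

## 4 Conclusions

In the plane, under H1–H4, convergence of the differential equation implies convergence of the procedure to a stable root on $\Omega_K$. Phase polygons need not be excluded. The field $g_0$ is an example: it has polygons, and hence no strict Lyapunov function, yet Theorem 1 applies to it for all steps satisfying H3.

From dimension three on, the implication fails. Noise can restore a coordinate that the flow would extinguish, and this coordinate can turn a repelling polygon into a trap.

Two questions remain open. One is whether Theorem 1 holds for all steps with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. The other is whether it extends to higher dimensions when the stable manifold of every unstable root has dimension at most one, a condition that the example of Theorem 3(b) violates.
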